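# Comparing the shapes of two distributions: minimax rates and Young's condition

Claude

*Autonomous unpublished manuscript*

## Abstract

The shape functions of Arriaza et al. (Metrika 82:99–124, 2019) encode the density-quantile function of a distribution. Many measures of discrepancy between two shapes are built from integrals of a function of two density-quantile functions. This paper determines how accurately such an integral can be estimated from two independent samples of size $n$, when the integrand is three times continuously differentiable and not additive. For densities of bounded $p$-variation, with no further condition on tails or supports, the minimax rate is $n^{-1/2}$ if $p<2$, $n^{-1/2}\log n$ if $p=2$, and $n^{-1/p}$ if $p>2$. One spacings estimator attains it for every $p$. For densities bounded away from zero on interval supports, with variation indices $p,q\le4$, the rate $n^{-1/2}$ is attainable if and only if $1/p+1/q>1$. This is Young's condition for the existence of a Stieltjes integral. For equally smooth Hölder densities the critical exponent is therefore $1/2$, instead of the classical $1/4$. For $p<2$ we also obtain the limit law and characterize when regular, efficient estimation is possible. The results are applied to measuring and testing equality of shapes and symmetry.

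**Keywords** Shape functions · Density-quantile function · Minimax rates · Young integral · Spacings

## 1 Introduction

Arriaza et al. (2019) describe the form of a random variable $X$, with density $f$ and distribution function $F$, through its left and right shape functions

$$L_X(u)=\mathbb E[\{X-F^{-1}(u)\}^-f(X)],\qquad R_X(u)=\mathbb E[\{X-F^{-1}(u)\}^+f(X)],\qquad u\in(0,1).$$

These functions are free of location and scale, and they were designed for comparisons: of $X$ with another variable $Y$, or of $X$ with $-X$. Jiménez-Gamero and Pardo-Fernández (2023) gave a kernel estimator of $R_X$. They proved its asymptotic normality for twice differentiable densities under moment conditions, and left the choice of bandwidth open. Here we ask how well two shapes can be compared, by any method.

If $\mathbb E|X|<\infty$ and $f$ is bounded, positive on an interval and zero elsewhere, then $L_X(u)-R_X(u)=F^{-1}(u)\int f^2-\int xf^2(x)dx$. Hence

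$$(L_X-R_X)'(u)=\frac{\int f^2}{f(F^{-1}(u))}\qquad\text{a.e.}\tag{1}$$

The denominator is the density-quantile function of Parzen (1979). The reciprocal of (1) is the probability density quantile of Staudte (2017), who compares shapes through the Hellinger distance between such functions.

Let $Y$ have density $g$ and distribution function $G$. Fix $a\in(0,1]$, the cases of interest being $a=1$ and $a=1/2$, and put $A=f^a\circ F^{-1}$ and $B=g^a\circ G^{-1}$. We study

$$\theta=\theta(f,g)=\int_0^1\Phi\{A(u),B(u)\}\,du.\tag{2}$$

Staudte's distance, the Sobolev distance between $L_X-R_X$ and $L_Y-R_Y$, and the mean slope of the Q–Q plot are all built from integrals of this form.

Regularity will be measured by the $p$-variation,

$$\|\varphi\|_{(p)}=\sup_{x_0<\dots<x_r}\Big\{\sum_i|\varphi(x_i)-\varphi(x_{i-1})|^p\Big\}^{1/p},\qquad p\ge1.$$

Let $\mathcal F_p(M)$ be the set of densities on $\mathbb R$ with $\|f^a\|_{(p)}\le M$. Its members satisfy $f^a\le M$ and $\|A\|_{(p)}\le M$, and the class grows with $p$. For suitable $M$, a bounded density with finitely many monotone pieces belongs to $\mathcal F_1(M)$, however heavy its tails. If $f^a$ is Hölder of exponent $s\le1$ on a bounded supporting interval, then $f\in\mathcal F_{1/s}(M)$ for suitable $M$. Let $\mathcal F_p^+(M)$ be the subclass of $\mathcal F_p(M)$ for which $\{f>0\}$ is an interval on which $f\ge1/M$.

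We observe independent samples $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$, with order statistics $X_{r:n}$ and $Y_{r:n}$. For an integer $m$, put $\ell=\lceil n^{2/5}\rceil$, $k=\lfloor(n-1)/(2\ell m)\rfloor$ and $N=2k\ell$. For $1\le i\le N$ define

$$Z_i=\frac{\Gamma(m)}{\Gamma(m-a)\,n^a}\Big((X_{im+1:n}-X_{(i-1)m+1:n})^{-a},\ (Y_{im+1:n}-Y_{(i-1)m+1:n})^{-a}\Big).$$

Group these vectors into $k$ consecutive blocks of length $2\ell$, and let $Z_j'$ and $Z_j''$ be their averages over the two halves of block $j$. Our estimator is

$$\hat\theta_n=\frac1k\sum_{j=1}^k\Big\{2\Phi\Big(\frac{Z_j'+Z_j''}2\Big)-\frac{\Phi(Z_j')+\Phi(Z_j'')}2\Big\}.\tag{3}$$

If $\Phi$ is additive, then $\theta$ is a sum of one-sample functionals $\int\varphi(f)$, whose theory is classical. For smooth nonlinear $\varphi$ and Hölder densities on a compact interval, the rate $n^{-1/2}$ is attainable above the exponent $1/4$ and not below it (Bickel and Ritov 1988; Birgé and Massart 1995). The same threshold holds for Rényi-type divergences, which compare $f$ and $g$ at the same point (Krishnamurthy et al. 2014); see Berrett and Samworth (2023) for efficiency in that setting. In (2), the densities are compared at the same *quantile*. To our knowledge no minimax theory was available for this case, and its threshold turns out to be different.

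Several ingredients come from earlier work. Inverse spacings were used for one-sample functionals by Hall (1982) and van Es (1992), and (3) applies a half-sample jackknife to them. Young (1936) proved that $\int B\,dA$ exists for continuous functions of finite $p$- and $q$-variation when $1/p+1/q>1$. His counterexample at equality, a pair of lacunary series, underlies our lower bound. Dudley and Norvaiša (1999) used $p$-variation to differentiate statistical functionals, and the decomposition in Lemma 1 is a version of the paraproduct of Bony (1981).

Section 2 gives the minimax rates, and Sect. 3 the limit law. Section 4 applies them to distances between shapes, asymmetry and testing. Section 5 lists what remains open, and Sect. 6 contains the proofs.

Subscripts on $\Phi$ denote partial derivatives. We put $U_i=F(X_i)$ and $V_i=G(Y_i)$, write $H_n$ and $K_n$ for their empirical distribution functions, and write $H_0$ for the uniform distribution function. Bounds are asserted for all sufficiently large $n$. Positive constants $C$ and $c$ may depend on $a,p,q,M,\Phi$ and a fixed $m$, but not on $n$, $f$ or $g$. The integrand will satisfy some of the following conditions.

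**Assumption 1**

- (i) $\Phi$ is $C^3$ on $(0,\infty)^2$.
- (ii) $\Phi$ is $C^3$ on $[0,\infty)^2$ and is bounded, together with its derivatives up to order three.
- (iii) $\Phi_{12}$ does not vanish identically.

Since $A,B\le M$, any $C^3$ function on $[0,\infty)^2$ can be made to satisfy (ii) by a cutoff that leaves $\theta$ unchanged. The order of the spacings will satisfy one of the following conditions.

**Assumption 2**

- (i) $m\ge9$ is fixed.
- (ii) $m\to\infty$ and $m=O(\log n)$.

## 2 Rates of convergence

For $\sigma>0$ and $0<\delta\le1$, let

$$\omega_\sigma(\delta)=\begin{cases}\delta,&\sigma>1,\\ \delta\log(e/\delta),&\sigma=1,\\ \delta^\sigma,&\sigma<1,\end{cases}$$

with $\omega_\sigma(0)=0$, and put $r_n(\sigma)=\omega_\sigma(n^{-1/2})$. The first bound needs no moments and no lower bound on the densities.

**Theorem 1** *Suppose that Assumptions 1 (ii) and 2 (i) hold. For every $p\ge1$ and $M>0$,*

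$$\sup_{f,g\in\mathcal F_p(M)}\mathbb E|\hat\theta_n-\theta|\le C\,r_n(2/p).$$

When the densities are bounded below, regularity of one can compensate for roughness of the other.

**Theorem 2** *Suppose that Assumption 1 (i) holds and that $1\le p,q\le4$. The estimator $\tilde\theta_n$ defined in (13), which does not depend on $p$ or $q$, satisfies*

$$\sup_{f\in\mathcal F_p^+(M),\ g\in\mathcal F_q^+(M)}\mathbb E|\tilde\theta_n-\theta|\le C\,r_n(1/p+1/q).$$

Neither bound can be improved, even if one density and both supports are known.

**Theorem 3** *Suppose that Assumption 1 (i) and (iii) hold, and let $p,q\ge1$. For $M$ large enough, there are $f\in\mathcal F_p^+(M)$ and $g,g_n\in\mathcal F_q^+(M)$ such that every estimator $\check\theta$ satisfies*

$$\max_{h\in\{g,g_n\}}\mathbb E_{f,h}|\check\theta-\theta(f,h)|\ge c\,r_n(1/p+1/q).$$

*The densities $g_n$ have the same support as $g$. On their supports, $f$ is Hölder of exponent $1/p$, and $g,g_n$ are uniformly Hölder of exponent $1/q$.*

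Combining the three theorems gives the minimax risks under absolute error loss.

**Corollary 1** *Suppose that Assumption 1 (iii) holds and that $M$ is large enough.*

- *(a) Under Assumption 1 (ii), the minimax risk over $\mathcal F_p(M)\times\mathcal F_p(M)$ has exact order $n^{-1/2}$ if $p<2$, $n^{-1/2}\log n$ if $p=2$, and $n^{-1/p}$ if $p>2$.*
- *(b) Under Assumption 1 (i), and for $1\le p,q\le4$, the minimax risk over $\mathcal F_p^+(M)\times\mathcal F_q^+(M)$ has exact order $r_n(1/p+1/q)$. It is $O(n^{-1/2})$ if and only if $1/p+1/q>1$.*

**Remark 1** By the last assertion of Theorem 3, the corollary also holds for sufficiently large Hölder balls within these classes. For a common exponent $1/4<s\le1/2$, smooth one-sample integral functionals are estimable at the parametric rate, whereas no smooth nonadditive functional (2) is. The reason is that a sample cannot reliably detect the transfer of mass $n^{-1/2}$ across a region, and such a transfer shifts $B$ against $A$ throughout that region.

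**Remark 2** The estimator (3) does not use $p$, so adaptation costs nothing. For quadratic functionals, by contrast, adaptation below the threshold costs a logarithmic factor (Efromovich and Low 1996). The restriction $p,q\le4$ in Theorem 2 cannot simply be removed: for $a=1$, $\Phi(x,y)=xy$ and $g$ standard uniform, $\theta=\int f^2$.

## 3 Weak limit

Functions of finite $p$-variation have one-sided limits everywhere and at most countably many discontinuities. For $t\in(0,1)$ define

$$\kappa(t)=\Phi\{A(t+),B(t+)\}-\Phi\{A(t+),B(t-)\}-\Phi\{A(t-),B(t+)\}+\Phi\{A(t-),B(t-)\}.$$

This quantity vanishes unless $A$ and $B$ both jump at $t$.

**Theorem 4** *Suppose that Assumptions 1 (ii) and 2 (ii) hold and that $f,g\in\mathcal F_p(M)$ for some $p<2$. Then $\sum_t|\kappa(t)|<\infty$ and*

$$\hat\theta_n-\theta=\int\psi_1\,d(H_n-H_0)+\int\psi_2\,d(K_n-H_0)-\frac12\sum_t\kappa(t)|H_n(t)-K_n(t)|+o_P(n^{-1/2}),\tag{4}$$

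*where $\psi_1=aA\,\Phi_1(A,B)+\chi_1$ and $\psi_2=aB\,\Phi_2(A,B)+\chi_2$. The bounded functions $\chi_1,\chi_2$ are constructed in Lemma 4. If $A$ and $B$ are continuous, they are the Young integrals*

$$\chi_1(u)=\int_0^u\Phi_1(A,B)\,dA,\qquad\chi_2(u)=\int_0^u\Phi_2(A,B)\,dB.\tag{5}$$

*Consequently, with $\mathbb B_1$ and $\mathbb B_2$ independent Brownian bridges,*

$$\sqrt n(\hat\theta_n-\theta)\xrightarrow{\mathcal L}\int\psi_1\,d\mathbb B_1+\int\psi_2\,d\mathbb B_2-\frac12\sum_t\kappa(t)|\mathbb B_1(t)-\mathbb B_2(t)|.$$

Formula (5) explains the threshold. For $\Phi(x,y)=xy$, the influence function contains $\int B\,dA$, which is the integral that Young's condition controls. For additive $\Phi$, the integrands in (5) are exact differentials and the difficulty disappears. For example, $a=1$ and $\Phi(x,y)=x$ give $\psi_1=2A$ up to a constant, in line with the coefficient 2 in Theorem 6 of Jiménez-Gamero and Pardo-Fernández (2023). The non-Gaussian term resembles the one found by Stigler (1973) for trimmed means.

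To discuss optimality, consider the submodels

$$f_t=f\{1+t\,b_1'(F)\},\qquad g_t=g\{1+t\,b_2'(G)\},\tag{6}$$

where $b_1,b_2\in C^2[0,1]$ vanish at 0 and 1 and $|t|$ is small. They preserve finiteness of the $p$-variation, and their scores are dense in the tangent space of the nonparametric two-sample model. Regularity and efficiency are understood relative to them, as in van der Vaart (1998, Chapter 25).

**Corollary 2** *Under the assumptions of Theorem 4, a regular estimator of $\theta$ at $(f,g)$ exists if and only if $\kappa\equiv0$. In that case $\hat\theta_n$ is regular and asymptotically efficient, with asymptotic variance $\mathrm{Var}\,\psi_1(U_1)+\mathrm{Var}\,\psi_2(V_1)$.*

In particular, efficiency holds for any two bounded continuous unimodal densities, including Cauchy densities.

## 4 Some applications

### 4.1 Equality of shapes and symmetry

Consider

$$\Delta=1-\frac{\int_0^1AB}{\big(\int_0^1A^2\int_0^1B^2\big)^{1/2}}\in[0,1].\tag{7}$$

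For $a=1/2$ this is the squared Hellinger distance of Staudte (2017). It is unaffected by the locations and scales of $X$ and $Y$. If $\{f>0\}$ and $\{g>0\}$ are intervals, it vanishes exactly when $X$ and $Y$ belong to the same location-scale family. Taking $Y=-X$ gives an index of asymmetry.

Let $\mathcal S_p(M)$ be the location-scale invariant class of densities with

$$\|f^a\|_{(p)}\le M\Big(\int f^{1+2a}\Big)^{1/2}<\infty.$$

Define $\hat\Delta_n$ by estimating the three integrals in (7) through (3), with $\Phi=xy$, $x^2$ and $y^2$ and no cutoff, and projecting the result onto $[0,1]$. This statistic is exactly location-scale invariant and uses neither $p$ nor $M$.

**Theorem 5** *Suppose that Assumption 2 (i) holds, that $p\ge1$ and that $M$ is large enough. Let $f,g$ range over $\mathcal S_p(M)$, and put $\delta_n=n^{-1/\max(p,2)}$.*

- *(a) The minimax risk for $\Delta$ has exact order $r_n(2/p)$, and $\hat\Delta_n$ attains this order.*
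- *(b) Consider testing $\Delta=0$ against $\Delta\ge\lambda\delta_n$, and let $\eta\in(0,1)$. If $\lambda$ is large enough, the test that rejects when $\hat\Delta_n>\lambda\delta_n/4$ has maximal error probabilities with sum at most $\eta$. If $\lambda>0$ is small enough, this sum is at least $1-\eta$ for every test.*
- *(c) Both statements hold for the index of asymmetry based on one sample, with $\hat\Delta$ computed from one half of the sample and the negatives of the other half.*

### 4.2 Shape functions and the Q–Q plot

The map $Q=G^{-1}\circ F$ is the Q–Q plot, and it is also the optimal transport map from $X$ to $Y$. Its convexity defines the convex transform order on which the shape functions are based.

**Corollary 3** *Let $a=1$, $1\le p,q\le4$, and let $M$ be large enough. Over $\mathcal F_p^+(M)\times\mathcal F_q^+(M)$, the minimax risk has exact order $r_n(1/p+1/q)$ for each of the following parameters:*

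- *(a) $\int_0^1\{(L_X-R_X)'-(L_Y-R_Y)'\}^2$;*
- *(b) $\mathbb E\,\varphi\{Q'(X)\}$, for any $\varphi\in C^3(0,\infty)$ not of the form $c_1\log x+c_2$.*

The exception in (b) corresponds to the difference between the entropies of $Y$ and $X$, which is additive.

## 5 Conclusions and further research

Matching two densities by their quantiles requires more regularity than comparing them pointwise. Within the classes considered, the exact requirement for the parametric rate is Young's condition. When both densities have the same variation index, one estimator attains the optimal rate without any tuning to that index.

The lower bounds concern comparisons at the level of the density-quantile functions, that is, of derivatives of shape functions. They make no claim about $R_X$ itself or about the $L^2$ distance between undifferentiated shape functions. We have not determined the minimax rate for unequal indices when one exceeds 4 or when the densities are not bounded below. The finite sample behavior of the estimators, and a practical calibration of the test in Theorem 5, also remain to be studied.

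## 6 Proofs

Intervals are called non-overlapping if their interiors are disjoint. The $p$th powers of the oscillations of $\varphi$ over such intervals sum to at most $\|\varphi\|_{(p)}^p$. The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality will be used in the form $\mathbb E\|H_n-H_0\|_\infty\le Cn^{-1/2}$.

For a probability measure $\pi$ on $(0,1)^2$, with marginals $\pi_1$ and $\pi_2$, put

$$\delta(\pi)=\sup_I\pi\{(u,v):\text{exactly one of }u,v\text{ lies in }I\},$$

where $I$ ranges over intervals with left endpoint 0. For distribution functions $H,K$ on $(0,1)$, the law of $(H^{-1}(U),K^{-1}(U))$, with $U$ uniform, has $\delta\le\|H-K\|_\infty$. We write

$$T(H,K)=\int_0^1\Phi\{A(H^{-1}(x)),B(K^{-1}(x))\}\,dx,\qquad T_n=T(H_n,K_n),$$

so that $T(H_0,H_0)=\theta$ and $T_n=n^{-1}\sum_r\Phi\{A(U_{r:n}),B(V_{r:n})\}$.

**Lemma 1** *Let $A,B$ be any functions on $(0,1)$ with $\|A\|_{(p)},\|B\|_{(q)}\le M$, and put $\sigma=1/p+1/q$. Let $\Psi$ be $C^2$, with $|\Psi|,|\Psi_{12}|\le\eta$, on a compact rectangle containing the product of their ranges. Put $\Omega(u,v)=\Psi\{A(u),B(v)\}$. There are Borel functions $P_1,P_2$, bounded by $C\eta$, with $P_1(u)+P_2(u)=\Omega(u,u)$, such that for every $\pi$,*

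$$\Big|\int\Omega\,d\pi-\int P_1\,d\pi_1-\int P_2\,d\pi_2\Big|\le C\eta\,\omega_\sigma\{\delta(\pi)\}.\tag{8}$$

*Here $C$ depends only on $p,q,M$. If $p,q\le4$, the mean oscillation of $P_1$ or $P_2$ over any $k$ non-overlapping intervals is at most $C'k^{-1/4}$, where $C'$ also depends on $\Psi$.*

**Proof** Let $3\tau(u)$ be the sum of $u$, of $M^{-p}\|A|_{(0,u]}\|_{(p)}^p$ and of $M^{-q}\|B|_{(0,u]}\|_{(q)}^q$. Then $\tau$ is increasing, takes values in $(0,1)$, and satisfies

$$|A(u)-A(v)|^p\le3M^p|\tau(u)-\tau(v)|,\qquad|B(u)-B(v)|^q\le3M^q|\tau(u)-\tau(v)|.\tag{9}$$

The cells of level $j\ge0$ are the nonempty sets $\tau^{-1}([r2^{-j},(r+1)2^{-j}))$, with $r$ an integer. They form nested partitions of $(0,1)$ into at most $2^j$ intervals, possibly degenerate. Choose a point in each cell, and let $A_j,B_j$ be constant on the cell and equal to $A,B$ at that point. By (9), $\|A-A_j\|_\infty\le C2^{-j/p}$ and $\|B-B_j\|_\infty\le C2^{-j/q}$.

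With the $A$'s evaluated at $u$ and the $B$'s at $v$, define for $i,j\ge1$

$$D_{ij}(u,v)=\Psi(A_i,B_j)-\Psi(A_{i-1},B_j)-\Psi(A_i,B_{j-1})+\Psi(A_{i-1},B_{j-1}).$$

Then $|D_{ij}|\le C\eta2^{-i/p-j/q}$. The functions $A_0,B_0$ are constants, and telescoping gives

$$\Omega(u,v)=\Psi\{A(u),B_0\}+\Psi\{A_0,B(v)\}-\Psi(A_0,B_0)+\sum_{i,j\ge1}D_{ij}(u,v).\tag{10}$$

Set

$$P_1(u)=\Psi\{A(u),B_0\}+\sum_{i\ge j}D_{ij}(u,u),\qquad P_2(v)=\Psi\{A_0,B(v)\}-\Psi(A_0,B_0)+\sum_{i<j}D_{ij}(v,v).$$

We have $D_{ij}(u,v)=D_{ij}(u,u)$ unless $u$ and $v$ lie in different cells of level $j$. That event has $\pi$-probability at most $\min\{1,2^j\delta(\pi)\}$. Likewise, $D_{ij}(u,v)=D_{ij}(v,v)$ unless they lie in different cells of level $i$. After summation over the larger index, the left side of (8) is therefore at most

$$C\eta\sum_{j\ge1}2^{-j\sigma}\min\{1,2^j\delta(\pi)\}\le C\eta\,\omega_\sigma\{\delta(\pi)\}.$$

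Now let $p,q\le4$. Truncation at level $J$ shows that $P_1$ and $P_2$ are within $C'2^{-J/4}$ of functions constant on the cells of that level. At most $2^J$ of the given intervals meet more than one such cell. Hence the $r$th largest oscillation is at most $C'r^{-1/4}$, and the last assertion follows. □

**Lemma 2** *For $r\le2n/3$, the density of $(U_{1:n},\dots,U_{r:n})$ is at most an absolute constant times that of the first $r$ points of a Poisson process of rate $n$.*

**Proof** At a point whose last coordinate is $u<1$, the ratio of the densities is

$$\frac{P\{\mathrm{Poisson}(n(1-u))=n-r\}}{P\{\mathrm{Poisson}(n)=n\}}.$$

By Stirling's formula, this is at most $C\{n/(n-r)\}^{1/2}$. □

We apply Lemma 2 to both samples, in the following way, to sums over consecutive blocks of ranks. In the lower half of the list of blocks, the *base rank* of a block or of a spacing is its lowest rank. Under the Poisson law, with $A$ and $B$ extended by zero, the uniform spacings are independent gamma variables and the values of $A,B$ at base ranks are predictable. In the upper half, the base rank is the highest rank and we argue with $1-U_i$ and $1-V_i$. A sum of centered functions of spacings with such weights thus splits into two martingales, and their moment bounds transfer to the original law. We call this the *Poisson comparison*.

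**Lemma 3** *Let $f,g\in\mathcal F_p(M)$, and suppose that Assumption 1 (ii) holds. Then $\hat\theta_n=T_n+\Lambda_n+\rho_n$, with $\Lambda_n$ given by (11), and the following statements hold.*

- *(a) Under Assumption 2 (i), $\mathbb E|\Lambda_n|\le Cn^{-1/2}$ and $\mathbb E|\rho_n|\le Cn^{-1/\max(p,2)}$. Moreover, all $Z_j',Z_j''$ lie in $[0,2M]^2$ with probability at least $1-C/n$.*
- *(b) Under Assumption 2 (ii), if $p<2$ then $\mathbb E|\rho_n|=o(n^{-1/2})$.*

**Proof** Since the classes are nested, we may assume $p\ge3/2$. Put

$$\mu_i=U_{im+1:n}-U_{(i-1)m+1:n},\qquad1+\varepsilon_i=\frac{\Gamma(m)}{\Gamma(m-a)}(n\mu_i)^{-a},$$

and define $\varepsilon_i'$ in the same way from the second sample. Under the Poisson law these variables are centered, and their eighth moments are bounded uniformly in $m\ge9$.

Let $W_i=(W_{i1},W_{i2})$ be $(A(U_{r:n}),B(V_{r:n}))$ at the base rank $r$ of spacing $i$. Let $W^{(j)}$ be the corresponding vector for block $j$, and put $E_i=(W_{i1}\varepsilon_i,W_{i2}\varepsilon_i')$. Let $o_i$ be the sum of the oscillations of $f^a$ and $g^a$ over their $i$th closed spacing intervals, and let $O_j$ be the same quantity for block $j$. Then $\sum_io_i^p\le C$ and $\sum_jO_j^p\le C$.

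The first coordinate of $Z_i$ is $1+\varepsilon_i$ times the $a$th power of the mean of $f$ over the spacing interval, and similarly for the second. Hence

$$|Z_i-W_i-E_i|\le o_i(2+\varepsilon_i+\varepsilon_i').$$

The estimator is Lipschitz in each $Z_i$ with constant $C/N$. By Hölder's inequality, with conjugate exponent at most 3, replacing every $Z_i$ by $W_i+E_i$ changes it by at most $CN^{-1/p}$ in $L^1$.

After this replacement, the half-block averages are $W^{(j)}+d_j'+e_j'$ and $W^{(j)}+d_j''+e_j''$. Here $|d_j'|,|d_j''|\le O_j$, and $e_j',e_j''$ are averages of $\ell$ of the $E_i$. The Poisson comparison and Burkholder's inequality give

$$\mathbb E(|e_j'|+|e_j''|)^r\le C\ell^{-r/2},\qquad r\le8.$$

For $\bar z=(z'+z'')/2$, Taylor's formula gives

$$2\Phi(w+\bar z)-\frac{\Phi(w+z')+\Phi(w+z'')}2=\Phi(w)+\nabla\Phi(w)\cdot\bar z+\tfrac12\nabla^2\Phi(w)[z',z'']+O(|z'|^3+|z''|^3).$$

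Apply it with $w=W^{(j)}$. The part linear in $e_j',e_j''$, averaged over $j$, is

$$\Lambda_n=\frac1N\sum_{i=1}^N\nabla\Phi(W^{(j(i))})\cdot E_i,\tag{11}$$

where $j(i)$ is the block containing $i$. By the Poisson comparison, $\mathbb E|\Lambda_n|\le CN^{-1/2}$. The terms $\nabla^2\Phi(W^{(j)})[e_j',e_j'']$ are also martingale differences, so their average is $O(k^{-1/2}\ell^{-1})$ in $L^1$. The remaining quadratic and cubic terms are bounded by

$$C\{O_j^2+O_j(|e_j'|+|e_j''|)+|e_j'|^3+|e_j''|^3\}.$$

Finally, $\Phi(W^{(j)})+\nabla\Phi(W^{(j)})\cdot(d_j'+d_j'')/2$ is within $CO_j^2$ of the block average of $\Phi(W_i)$. Each $\Phi(W_i)$ is within $Co_i$ of the $m$ corresponding summands of $T_n$, and the unused ranks form a fraction $O(1/k)$ of the total. Another application of Hölder's inequality yields

$$\mathbb E|\rho_n|\le C\big\{N^{-1/p}+k^{-\min(1,2/p)}+k^{-1/p}\ell^{-1/2}+\ell^{-3/2}+k^{-1/2}\ell^{-1}\big\},\tag{12}$$

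with $C$ independent of $m$. Since $N\sim n/m$, $k\asymp n^{3/5}/m$ and $\ell\sim n^{2/5}$, both bounds on $\rho_n$ follow.

The coordinates of $Z_i$ are at most $M(1+\varepsilon_i)$ and $M(1+\varepsilon_i')$. By the eighth moment bound, the probability that some half-block average of the $\varepsilon_i$ or $\varepsilon_i'$ exceeds 1 is at most $Ck\ell^{-4}\le C/n$. □

**Proof of Theorem 1** Apply Lemma 1 with $\Psi=\Phi$ and $q=p$ to the law of $(H_n^{-1}(U),K_n^{-1}(U))$. The integrals of $P_1$ and $P_2$ are then means of bounded independent variables, and their expectations add up to $\theta$. Concavity of $\omega_{2/p}$ and the DKW inequality give

$$\mathbb E|T_n-\theta|\le Cn^{-1/2}+C\,\mathbb E\,\omega_{2/p}(\|H_n-K_n\|_\infty)\le Cr_n(2/p).$$

Lemma 3 (a) completes the proof. □

**Proof of Theorem 2** The densities are bounded above and below on their supports. After absorbing the power into $\Phi$ and enlarging $M$, we may take $a=1$. We may also give $\Phi$ compact support in $(0,\infty)^2$ without changing it on $[1/M,M]^2$. Write $r_n=r_n(1/p+1/q)$.

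In this proof $\ell=\lceil n^{1/3}\rceil$ and $k=\lfloor(n-1)/\ell\rfloor$, and primes refer to the second sample. For $j\le k$, put

$$I_j=[X_{(j-1)\ell+1:n},X_{j\ell+1:n}],\qquad Z_j=\frac\ell n\Big(\frac1{|I_j|},\frac1{|I_j'|}\Big).$$

Cut $I_j$ into $\ell$ equal bins. Let $\hat v_j+1$ be $\ell$ times the proportion of pairs, among the $\ell-1$ observations interior to $I_j$, that share a bin. With $\lambda_1=x\Phi_1+x^2\Phi_{11}/2$ and $\lambda_2=y\Phi_2+y^2\Phi_{22}/2$, define

$$\tilde\theta_n=\frac1k\sum_{j=1}^k\big\{\Phi(Z_j)+\lambda_1(Z_j)(\hat v_j-1/\ell)+\lambda_2(Z_j)(\hat v_j'-1/\ell)\big\}.\tag{13}$$

Let $\bar f_j$ be the Lebesgue mean of $f$ on $I_j$, and let $v_j$ be the Lebesgue mean of $(f/\bar f_j-1)^2$ there. Put $\tilde W_j=(\bar f_j,\bar g_j)$. Let $O_j$ be the sum of the oscillations of $f$ on $I_j$ and of $g$ on $I_j'$. Then $\sum_jO_j^4\le C$ and $v_j\le CO_j^2$.

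We first replace $\hat v_j$ by $v_j$. Given all block endpoints, the interior observations form independent samples from $f$ restricted to the $I_j$. Each bin has conditional probability at most $C/\ell$. The $\hat v_j$ are thus conditionally independent U-statistics with variances at most $C/\ell$. The conditional bias of $\hat v_j$ is at most $C$ times the mean squared oscillation of $f$ over its bins. By the Cauchy–Schwarz inequality, the average of these biases is at most $C(k\ell)^{-1/2}$. The replacement therefore costs $O(n^{-1/2})$ in $L^1$, and the same holds for $\hat v_j'$.

Let $\mu_j$ be the length of the interval $F(I_j)$, and put $\xi_j=n\mu_j/\ell-1$. Under the Poisson law, $\xi_j$ has mean zero, variance $1/\ell$ and fourth moment $O(\ell^{-2})$. We have $Z_j=(\bar f_j/(1+\xi_j),\bar g_j/(1+\xi_j'))$. Put $\Psi=x\Phi_1$ and $\Psi'=y\Phi_2$. With all coefficients evaluated at $\tilde W_j$,

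$$\Phi(Z_j)=\Phi-\Psi\xi_j-\Psi'\xi_j'+\lambda_1\xi_j^2+\lambda_2\xi_j'^2+xy\Phi_{12}\,\xi_j\xi_j'+O(|\xi_j|^3+|\xi_j'|^3).$$

This is Taylor's formula if $|\xi_j|,|\xi_j'|\le1/2$, and it follows from boundedness otherwise.

Let $\bar\Phi_j$ be the mean of $\Phi\{A(u),B(v)\}$ over the rectangle $F(I_j)\times G(I_j')$, and define $\bar\Psi_j,\bar\Psi_j'$ likewise. Put $e=f/\bar f_j-1$ and $e'=g/\bar g_j-1$. Then $\bar\Phi_j$ is the Lebesgue mean over $I_j\times I_j'$ of

$$(1+e)(1+e')\,\Phi\{\bar f_j(1+e),\bar g_j(1+e')\}.$$

The functions $e$, $e'$ and $ee'$ have mean zero there. Hence

$$\bar\Phi_j=\Phi(\tilde W_j)+\lambda_1(\tilde W_j)v_j+\lambda_2(\tilde W_j)v_j'+O(O_j^3),\qquad\bar\Psi_j=\Psi(\tilde W_j)+O(O_j^2),$$

and similarly for $\Psi'$.

Let $W_j$ be the pair of density values at the base rank of block $j$. Up to an error bounded by $C(O_j+|\xi_j|+|\xi_j'|+\ell^{-1/2})^3$, the $j$th summand has now become

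$$\big[\bar\Phi_j-\bar\Psi_j\xi_j-\bar\Psi_j'\xi_j'\big]+\big[\lambda_1(W_j)(\xi_j^2-1/\ell)+\lambda_2(W_j)(\xi_j'^2-1/\ell)+(xy\Phi_{12})(W_j)\xi_j\xi_j'\big].$$

The average error has expectation $O(k^{-3/4}+\ell^{-3/2})=O(n^{-1/2})$. By the Poisson comparison, the average of the second bracket is $O(k^{-1/2}\ell^{-1})$ in $L^1$. It remains to treat the first bracket.

Let $\pi$ spread mass $1/k$ uniformly on each rectangle. For an interval $I$ with left endpoint 0, the rectangles contained in neither $I\times I$ nor $I^c\times I^c$ have indices in a run of length at most $n\|H_n-K_n\|_\infty/\ell+2$. Hence $\mathbb E\,\delta(\pi)\le Cn^{-1/2}$.

Take $P_1,P_2$ from Lemma 1, for either $\Phi$ or $\Psi$. The integral $\int P_1d\pi_1$ is the conditional expectation, given the endpoints, of the mean of $P_1(U_i)$ over the interior observations. By the last assertion of Lemma 1, that mean is within $C(\ell^{-1}k^{-1/4}+k^{-1})\le Cn^{-1/2}$ of the full sample mean. The same applies to $P_2$. Therefore (8) gives

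$$\mathbb E\Big|\frac1k\sum_j\bar\Phi_j-\theta\Big|+\mathbb E\Big|\frac1k\sum_j\bar\Psi_j-\int_0^1\Psi(A,B)\Big|\le Cr_n.\tag{14}$$

Now let $\pi^*$ give the rectangles the masses $\mu_j/\mu$, where $\mu=\sum_j\mu_j$ and $\mathbb E(1-\mu)\le C/k$. These masses are Dirichlet$(\ell,\dots,\ell)$ and independent of the second sample. Three bounds follow.

- By the DKW inequality, the partial sums of the masses differ from $j/k$, uniformly in $j$, by $O(n^{-1/2})$ in $L^1$. So $\mathbb E\,\delta(\pi^*)\le Cn^{-1/2}$.
- The first marginal of $\pi^*$ is uniform on an interval of length $\mu$. So $\mathbb E|\int P_1d\pi_1^*-\int_0^1P_1|\le C/k$.
- Given the second sample, $\int P_2\,d(\pi_2^*-\pi_2)$ is centered, with variance at most $C/(k\ell)$.

By (8), $\sum_j(\mu_j/\mu)\bar\Psi_j$ is also within $Cr_n$ of $\int_0^1\Psi(A,B)$ in $L^1$. Subtracting the corresponding estimate in (14), and using $n/(k\ell)=1+O(1/k)$, we obtain $\mathbb E|k^{-1}\sum_j\bar\Psi_j\xi_j|\le Cr_n$. The primed term is symmetric, and (14) finishes the proof. □

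**Proof of Theorem 3** Put $\sigma=1/p+1/q$, $I=[1/8,1/4]$ and $\nu_j=16\pi2^j$. On $I$ define

$$\alpha(u)=\sum_j2^{-j/p}(1-\cos\nu_ju),\qquad\beta(u)=\sum_j2^{-j/q}\sin\nu_ju,$$

and set both functions to zero elsewhere. The sums run over all $j\ge0$ if $\sigma\le1$, in which case $p,q>1$. They consist of the term $j=0$ alone if $\sigma>1$. Both functions vanish at the ends of $I$. Splitting the series at $2^j\approx1/|u-v|$ shows that they are Hölder of exponents $1/p$ and $1/q$, respectively.

Let $t=2^{-J-4}$ with $J$ large. For $u\in I$, the function $\beta(u-t)$ differs from its periodic version only on $[1/8,1/8+t]$, where $\alpha=o(1)$. Orthogonality gives

$$\int\alpha(u)\{\beta(u-t)-\beta(u)\}\,du=\frac1{16}\sum_{j<J}2^{-j\sigma}\sin(\pi2^{j-J})+o(t)\ge c\,\omega_\sigma(t),\tag{15}$$

where the sum is over the indices retained. Here we used $\sin\pi x\ge2x$ on $[0,1/2]$.

Choose $x_0,y_0>0$ with $\Phi_{12}(x_0,y_0)\ne0$, and put $A=x_0+\epsilon\alpha$ and $B=y_0+\epsilon\beta$ for a small $\epsilon>0$. These correspond to the densities $f,g$ with quantile functions $\int_0^uA^{-1/a}$ and $\int_0^uB^{-1/a}$. Let $b$ be smooth, supported in $(0,1/2)$ and equal to 1 on $[1/16,1/4]$. Put $g_t=g\{1+tb'(G)\}$. All these densities have the stated regularity, uniformly for small $t$.

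With $K_t=H_0+tb$, the function corresponding to $g_t$ is $B_t=\{B(1+tb')^a\}\circ K_t^{-1}$. It equals $B(u-t)$ on $I$. We have $B=y_0$ wherever $b'\ne0$, and $\int b'=0$. Hence, for any $C^2$ function $\varphi$,

$$\int_0^1\varphi(B_t)=\int_0^1\varphi\{B(1+tb')^a\}(1+tb')=\int_0^1\varphi(B)+O(t^2).\tag{16}$$

Put $\Phi^\circ(x,y)=\Phi(x,y)-\Phi(x,y_0)-\Phi(x_0,y)+\Phi(x_0,y_0)$. Since $\Phi^\circ\{A(u),\cdot\}=0$ off $I$, (16) yields

$$\theta(f,g_t)-\theta(f,g)=\int_0^1\big\{\Phi^\circ(A,B\circ K_t^{-1})-\Phi^\circ(A,B)\big\}+O(t^2).$$

On a fixed rectangle containing the product of the ranges of $\alpha$ and $\beta$,

$$\Phi^\circ(x_0+\epsilon x,y_0+\epsilon y)=\epsilon^2\{\Phi_{12}(x_0,y_0)xy+\Psi_\epsilon(x,y)\},$$

where $\Psi_\epsilon$ and its mixed derivative are bounded by $C\epsilon$. Apply Lemma 1 to $\alpha,\beta,\Psi_\epsilon$ and the law of $(U,K_t^{-1}(U))$. It shows that $\Psi_\epsilon$ contributes at most $C\epsilon^3\omega_\sigma(t)$ in absolute value. By (15), the bilinear term contributes at least $c\epsilon^2\omega_\sigma(t)$ in absolute value. Fixing $\epsilon$ small enough, we get

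$$|\theta(f,g_t)-\theta(f,g)|\ge c\,\omega_\sigma(t).\tag{17}$$

Choose $J$ with $n^{-1/2}/2<t\le n^{-1/2}$, and take $g_n=g_t$. The chi-square divergence between the two laws of the data is $\chi^2=(1+t^2\int b'^2)^n-1$, which is bounded. Le Cam's two-point inequality bounds the larger of the two risks below by $|\theta(f,g_t)-\theta(f,g)|/\{4(1+\chi^2)\}$ (see Tsybakov 2009, Chapter 2). The result follows from (17). □

**Lemma 4** *Let $f,g\in\mathcal F_p(M)$ with $p<2$, and suppose that Assumption 1 (ii) holds. Then $\kappa$ is summable, and there are a countable set $\mathcal T$ and bounded functions $\chi_1,\chi_2$ with the following property. Let $\epsilon_n\to0$, and let $H,K$ be sequences of possibly random distribution functions on $(0,1)$ that almost surely give no mass to $\mathcal T$. Suppose that*

$$\mathbb E\|H-H_0\|_\infty\le C\epsilon_n,\qquad\mathbb E\Big|\int\varphi\,d(H-H_0)\Big|\le C\epsilon_n\|\varphi\|_\infty$$

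*for all bounded Borel $\varphi$, and likewise for $K$. Then*

$$T(H,K)-\theta=\int\chi_1\,d(H-H_0)+\int\chi_2\,d(K-H_0)-\frac12\sum_t\kappa(t)|H(t)-K(t)|+o_P(\epsilon_n).\tag{18}$$

*If $A$ and $B$ are continuous, $\chi_1,\chi_2$ can be taken as in (5).*

**Proof** Use the cells of Lemma 1 with $q=p$ and $\Psi=\Phi$, and let $\mathcal T$ be the set of their endpoints. Values of functions on $\mathcal T$ play no role and will be ignored.

First let $\Omega$ be any function that is constant on products of cells of a fixed level. At a cut point $t$, write $\Omega_{\pm\pm}=\Omega(t\pm,t\pm)$, and put

$$\begin{aligned}j_1(t)&=\tfrac12(\Omega_{++}-\Omega_{-+}+\Omega_{+-}-\Omega_{--}),\\ j_2(t)&=\tfrac12(\Omega_{++}-\Omega_{+-}+\Omega_{-+}-\Omega_{--}),\\ \kappa^\Omega(t)&=\Omega_{++}-\Omega_{+-}-\Omega_{-+}+\Omega_{--}.\end{aligned}$$

Let $\chi_i^\Omega(u)=\sum_{t<u}j_i(t)$. These quantities are linear in $\Omega$ and unaffected by adding cut points. They satisfy

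$$\chi_1^\Omega(u)+\chi_2^\Omega(u)=\Omega(u,u)-\Omega(0+,0+).\tag{19}$$

Suppose that $\|H-H_0\|_\infty$ and $\|K-H_0\|_\infty$ are less than half the smallest distance between cut points. If $H(t)\le K(t)$, the function $x\mapsto\Omega\{H^{-1}(x),K^{-1}(x)\}$ jumps by $j_1-\kappa^\Omega/2$ at $H(t)$ and by $j_2+\kappa^\Omega/2$ at $K(t)$. If $H(t)>K(t)$, the signs of $\kappa^\Omega$ are reversed. Integrating this step function shows that the analog of (18) for $\Omega$ holds exactly, with no remainder.

Apply this to $\Omega_J(u,v)=\Phi\{A_J(u),B_J(v)\}$. Since $p<2$,

$$\eta_J=2^{-J/p}+\sum_{\max(i,j)>J}2^{\min(i,j)-(i+j)/p}\longrightarrow0.$$

The argument for (8), applied to the terms of (10) that $\Omega_J$ omits, shows that replacing $\Phi(A,B)$ by $\Omega_J$ changes $T(H,K)-T(H_0,H_0)$ by at most $C\eta_J\epsilon_n$ in $L^1$.

Next consider $\Omega=D_{ij}$ with $i\ge j$. Here $j_2$ and $\kappa^\Omega$ vanish except at the at most $2^j$ cut points of level $j$. Together with (19), and by symmetry for $i<j$, this gives

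$$\|\chi_1^\Omega\|_\infty+\|\chi_2^\Omega\|_\infty+\sum_t|\kappa^\Omega(t)|\le C2^{\min(i,j)-(i+j)/p}.$$

The one-variable terms of (10) are handled by (19) alone. Hence $\chi_i^{\Omega_J}$ converges uniformly to a bounded function $\chi_i$, and $\kappa^{\Omega_J}$ converges in $\ell^1$, both with error $O(\eta_J)$. The latter limit is $\kappa$, because $A_J\to A$ and $B_J\to B$ uniformly. Letting first $n\to\infty$ and then $J\to\infty$ proves (18).

If $A$ and $B$ are continuous, then $\chi_1^{\Omega_J}(u)$ is, up to $o(1)$, a Riemann–Stieltjes sum for $\int_0^u\Phi_1(A,B)\,dA$ with mesh tending to zero. Indeed, the Taylor error is bounded by $C$ times the sum of the squared increments of $A$ and $B$, and this tends to zero because $p<2$. By Young's theorem, the sums converge to the integral. The same argument applies to $\chi_2$. □

**Proof of Theorem 4** By Lemma 3 (b) and Lemma 4 with $\epsilon_n=n^{-1/2}$, only $\Lambda_n$ remains to be expanded. Its part from the first sample is $N^{-1}\sum_iw_i\varepsilon_i$, where $w_i=W_{i1}\Phi_1(W^{(j(i))})$. Put $w=A\,\Phi_1(A,B)$ and $\xi_i=n\mu_i/m-1$. Under the Poisson law,

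$$\mathbb E\xi_i^2=\frac1m,\qquad\mathbb E\varepsilon_i\xi_i=-\frac am,\qquad\mathbb E\varepsilon_i^2=\frac{\Gamma(m)\Gamma(m-2a)}{\Gamma(m-a)^2}-1=\frac{a^2}m+O(m^{-2}).$$

Thus $\varepsilon_i+a\xi_i$ is centered with variance $O(m^{-2})$. By the Poisson comparison, replacing $\varepsilon_i$ by $-a\xi_i$ costs $O\{(nm)^{-1/2}\}=o(n^{-1/2})$ in $L^1$.

Under the Poisson law, $w_i\to w(u)$ in probability as $i/N\to u$, whenever $A$ and $B$ are continuous at $u$. For any step function $w^*$, the Poisson comparison and dominated convergence therefore give

$$\limsup_n\sqrt n\,\mathbb E\Big|\frac1N\sum_i\{w_i-w^*(i/N)\}\xi_i\Big|\le C\|w-w^*\|_{L^2}.$$

For $0<u\le1$, put $r=m\lfloor Nu\rfloor=nu+o(\sqrt n)$. Then

$$\frac1N\sum_{i\le Nu}\xi_i=\frac n{Nm}\Big(U_{r+1:n}-U_{1:n}-\frac rn\Big)=-\{H_n(u)-u\}+o_P(n^{-1/2}).$$

For $u<1$ the last equality is the Bahadur representation (Ghosh 1971), and for $u=1$ it is immediate. Taking linear combinations, and letting $w^*\to w$ in $L^2$, we obtain

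$$\frac1N\sum_iw_i\varepsilon_i=a\int w\,d(H_n-H_0)+o_P(n^{-1/2}).$$

The second sample is treated in the same way, which proves (4). The limit law follows from the multivariate central limit theorem, after truncating the sum over $t$. The truncation is justified because $\kappa$ is summable and $\sqrt n\,\mathbb E|H_n(t)-K_n(t)|\le1$. □

**Proof of Corollary 2** Along (6), $A$ is replaced by $\{A(1+tb_1')^a\}\circ(H_0+tb_1)^{-1}$, and similarly for $B$. Taylor's formula, dominated convergence and Lemma 4 give

$$\theta(f_t,g_t)-\theta=t\int_0^1(\psi_1b_1'+\psi_2b_2')-\frac{|t|}2\sum_u\kappa(u)|b_1(u)-b_2(u)|+o(t).\tag{20}$$

Suppose that $\kappa\equiv0$. Then $\theta$ is pathwise differentiable. Its gradient is the centered version of $\psi_1\{F(x)\}+\psi_2\{G(y)\}$, which lies in the closure of the scores. By (4), $\hat\theta_n$ is asymptotically linear with this influence function. That property is equivalent to regularity and efficiency (van der Vaart 1998, Lemma 25.23).

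Suppose instead that $\kappa(u_0)\ne0$. Take $b_2=0$, and let $b_1$ be a narrow bump of height one at $u_0$. By summability, the sum in (20) is nonzero. The directional derivative is then $d(h)=c_1h+c_2|h|$ with $c_2\ne0$.

We now follow the argument of van der Vaart (1991) and Hirano and Porter (2012). If a regular estimator existed, its normalized error and the normalized score would converge jointly along a subsequence to some $(E,S)$, with $S\sim N(0,v)$. Le Cam's third lemma and regularity would give

$$\mathbb E\exp(izE+hS-h^2v/2)=e^{izd(h)}\,\mathbb Ee^{izE},\qquad z,h\in\mathbb R.$$

The left side is differentiable in $h$. For small $z\ne0$, the right side is not differentiable at $h=0$. This is a contradiction. □

**Proof of Theorem 5** For the upper bounds, invariance allows us to assume $\int A^2=\int B^2=1$, so that $f,g\in\mathcal F_p(M)$. By Lemma 3 (a), outside an event of probability at most $C/n$, the three estimators agree with versions whose integrands satisfy Assumption 1 (ii).

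(a) The error $|\hat\Delta_n-\Delta|$ is at most 1, and it is at most $C$ times the sum of the errors of the three estimators. Theorem 1 gives the upper bound. For the lower bound, use the construction of Theorem 3 with $\Phi=xy$ and $x_0=y_0=1$. By (17), the numerator in (7) changes by at least $c\,\omega_{2/p}(t)$. By (16), the denominator changes by $O(t^2)$.

(b) All stochastic bounds here are uniform over the class, and norms are those of $L^2(0,1)$. Lemma 3 (a) gives

$$2\hat\Delta_n=\|A\circ H_n^{-1}-B\circ K_n^{-1}\|^2+O_P(\delta_n).$$

By (9),

$$\int_0^1|B\circ H_n^{-1}-B\circ K_n^{-1}|^p\le3M^p\int_0^1|\tau\circ H_n^{-1}-\tau\circ K_n^{-1}|\le3M^p\|H_n-K_n\|_\infty.$$

Hence $\|B\circ H_n^{-1}-B\circ K_n^{-1}\|^2=O_P(\delta_n)$. Also, $\|(A-B)\circ H_n^{-1}\|^2=2\Delta+O_P(n^{-1/2})$, because it is a sample mean. The triangle inequality yields

$$\hat\Delta_n^{1/2}-\Delta^{1/2}=O_P(\delta_n^{1/2}),$$

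which proves the first assertion.

For the second assertion, take $A=B=1+\epsilon\beta$. If $p>2$, let $\beta$ be the series from the proof of Theorem 3 with $q=p$. If $p\le2$, let $\beta=\mathbf 1_I$. Then $f=g$, and we perturb $g$ to $g_t$ as before. For $t=2^{-J-4}$,

$$\int_I\{\beta(u-t)-\beta(u)\}^2du\ge c\,t^{2/\max(p,2)}.$$

For the indicator, the integral equals $t$. For the series, the bound follows from the term $j=J$ in Parseval's identity, the boundary error being $O(t)$. By (16), $\Delta(f,g_t)\ge c\,t^{2/\max(p,2)}$. If $t\sqrt n$ is comparable to a sufficiently small constant, the two laws of the data are within $\eta$ in total variation. This proves the claim.

(c) Splitting the sample gives independent samples from $X$ and $-X$, so the upper bounds carry over. For the lower bounds, perturb the single density whose function $B$ is $1+\epsilon\beta(u)+\epsilon\alpha(1-u)$ in case (a), and $1+\epsilon\beta(u)+\epsilon\beta(1-u)$ in case (b). The perturbation affects only $(0,1/2)$, and

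$$\int_0^1B_t(u)B_t(1-u)\,du=2\int_0^{1/2}B_t(u)B_t(1-u)\,du.$$

The preceding calculations therefore apply. □

**Proof of Corollary 3** By (1), the parameter in (a) equals

$$\Big(\int A\Big)^2\int A^{-2}+\Big(\int B\Big)^2\int B^{-2}-2\int A\int B\int(AB)^{-1}.$$

For the upper bound, estimate each integral by Theorem 2 and project the estimate onto its known range. For the lower bound, use (17) with $\Phi=1/(xy)$, and (16) for the other integrals.

The parameter in (b) is (2) with $\Phi(x,y)=\varphi(x/y)$. Its mixed derivative is $-y^{-2}\{\varphi'(r)+r\varphi''(r)\}$ at $r=x/y$. This vanishes identically only if $\varphi=c_1\log+c_2$, so Corollary 1 (b) applies. □
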